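# When extra greedy iterations catch up with the optimum: sharp bounds under lower elemental curvature and for coverage with imperfect sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for greedy submodular maximization with $N$ options can be tightened by running the greedy algorithm past its $N$th iteration. We ask how long it must run before its own value reaches the optimum, and so becomes an upper bound on it. For general monotone submodular functions, no number depending only on $N$ suffices. Fix $\eta\in(0,1)$. If every marginal gain retains at least an $\eta$ fraction of its value whenever one other option is added, we show that the worst-case number of iterations is $(\tfrac12+o(1))N^2\ln(1/\eta)$. For coverage by independent sensors with arbitrary detection probabilities at most $1-\eta$, it is $\gamma N\ln N+O(N)$, where $\gamma=\ln(1/\eta)/(1-\eta)$. In this class, reaching a $1-\epsilon$ fraction of the optimum ($\epsilon\le1/e$) takes $\gamma N\ln\min\{N,\ln(1/\epsilon)\}+O(N)$ iterations in the worst case. On explicitly given instances of the class, a polynomial-time algorithm can catch up using any multiple of $N$ above $\gamma$, and no multiple below $\gamma$ is possible unless P = NP. Finally, for exponential sensing with free placement in an obstacle-free convex space of uniform event density, we give a sufficient multiple of $N$ that tends to $\zeta(3)\simeq1.202$ for large spaces and ranges.

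*Keywords:* Multi-agent systems, Submodular maximization, Greedy algorithms, Curvature, Coverage control

## 1. Introduction

Many placement and selection problems require choosing $N$ options to maximize a monotone submodular function. The greedy algorithm achieves at least a $1-(1-1/N)^N$ fraction of the optimum (Nemhauser, Wolsey, & Fisher, 1978). Sharper *performance bounds* follow from *curvature* measures of the objective (Conforti & Cornuéjols, 1984; Wang, Moran, Wang, & Pan, 2016). These have been applied to multi-agent coverage by Sun, Cassandras, and Meng (2019) and by Welikala and Cassandras (2024).

Welikala, Cassandras, Lin, and Antsaklis (2022) introduced a different device. They continue the greedy algorithm beyond $N$ iterations, solely to collect upper bounds on the optimum. All but one of their bounds add a correction term to a greedy value. The exception is the value after the *last* iteration, when the ground set is exhausted, which needs no correction.

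This suggests a question: *after how many iterations is the correction term no longer needed?* We call that number the *catch-up index*. It also counts the greedily placed agents needed to match $N$ optimally placed ones, in the spirit of Bulow and Klemperer (1996). For arbitrary objectives it has no bound in terms of $N$. We show that it has one, independent of the size of the ground set, as soon as no option can make another completely redundant, in the uniform sense of Definition 2. We also determine its worst-case growth, including the leading constant.

Table 1 summarizes the results. Throughout, $\eta\in(0,1)$ is fixed,

$$\ell\triangleq\ln(1/\eta),\qquad \gamma\triangleq\ell/(1-\eta),$$

and constants in $O(\cdot)$ depend only on $\eta$.

**Table 1.** Worst-case number of options needed to match the best $N$ options.

| Objective | Method | Number | Result |
|---|---|---|---|
| Lower elemental curvature $\ge\eta$ | Greedy | $(\tfrac12+o(1))\ell N^2$ | Theorem 1 |
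| Coverage, detection probabilities $\le1-\eta$ | Greedy | $\gamma N\ln N+O(N)$ | Theorem 3 |
| The same, explicitly given | Polynomial time | Threshold $\gamma N$, unless P = NP | Theorem 4 |

The coverage result rests on a new data-dependent bound (Theorem 2). When detection probabilities are at most $1-\eta$, its correction term decays *doubly* exponentially with the number of iterations and then vanishes.

Section 2 fixes the notation and Section 3 reviews earlier bounds. Section 4 treats general objectives, Section 5 treats coverage problems, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be a ground set of $M$ options and let $1<N<M$. A *polymatroid* set function $f:2^X\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $\Delta f(B|A)\triangleq f(A\cup B)-f(A)$, omitting braces around single options. Let $Y^*$ maximize $f$ over sets of at most $N$ options. By monotonicity, we may take $|Y^*|=N$.

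**The greedy solution.** Starting from $Z^0=\emptyset$, iteration $i$ selects

$$z^i\in\arg\max_{x\in X\setminus Z^{i-1}}\Delta f(x|Z^{i-1})$$

and sets $Z^i=Z^{i-1}\cup\{z^i\}$. Its gain is $g_i\triangleq f(Z^i)-f(Z^{i-1})$. The greedy solution is $Y^G=Z^N$, and we put $Z^T=X$ for $T>M$. All our upper and lower bounds hold however ties are broken. By submodularity,

$$g_1\ge g_2\ge\cdots,\qquad \Delta f(Y|Z^i)\le|Y|\,g_{i+1}\quad(Y\subseteq X,\ i<M).\tag{1}$$

A *performance bound* is a lower bound on $f(Y^G)/f(Y^*)$. When $f\not\equiv0$, every upper bound $\alpha$ on $f(Y^*)$ gives the performance bound $f(Y^G)/\alpha$.

**Definition 1.** For $0\le\epsilon<1$, let $\tau_\epsilon\triangleq\min\{T:f(Z^T)\ge(1-\epsilon)f(Y^*)\}$. The *catch-up index* is $\tau\triangleq\tau_0$.

Thus $f(Y^G)/f(Z^T)$ is a valid performance bound exactly when $T\ge\tau$.

**Definition 2.** The function $f$ has *lower elemental curvature at least $\eta$* if

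$$\Delta f(x|A\cup\{y\})\ge\eta\,\Delta f(x|A)\tag{2}$$

for all $A\subset X$ and all distinct $x,y\notin A$.

The elemental curvature of Wang et al. (2016) bounds the same ratio of marginal gains from above.

## 3. A brief review of existing bounds

### 3.1. The fundamental bound and submodular cover

The analysis of Nemhauser et al. (1978) gives $f(Z^T)\ge(1-(1-1/N)^T)f(Y^*)$, so $\tau_\epsilon\le\lceil N\ln(1/\epsilon)\rceil$. For general polymatroid functions, the factor $\ln(1/\epsilon)$ is asymptotically optimal among efficient algorithms (see Feldman & Kuhnle, 2025).

For $\epsilon=0$, the result of Wolsey (1982) gives $\tau\le N(1+\ln\Theta)$. Here $\Theta$ is the ratio of the first to the last positive greedy gain of $\min\{f,f(Y^*)\}$, and it can be arbitrarily large. The set covering examples of Johnson (1974) show that $\tau$ is indeed unbounded for fixed $N$. Bounds for adaptive stochastic covering also depend on a ratio of objective values (Hellerstein, Kletenik, & Parthasarathy, 2021).

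### 3.2. Total curvature

Conforti and Cornuéjols (1984) credit each greedy option with the part of its gain that survives the addition of $Y^*$. We use this idea as well. They take the surviving fraction to be a single constant. Under (2), that fraction can be as small as $\eta^N$, which leads to a quadratic number of iterations even for coverage problems.

### 3.3. Extended greedy curvature

Write $\beta_f\triangleq1-(1-1/N)^N$. Welikala et al. (2022) use the performance bound $\beta_u=f(Y^G)/\alpha_u$, where $\alpha_u$ is the least of a selection of the terms

$$f(Z^i)+\max_{|Y|\le N}\sum_{y\in Y}\Delta f(y|Z^i),\qquad f(Z^i)+\frac{f(Z^{i+N})-f(Z^i)}{\beta_f},\qquad f(X),\tag{3}$$

with $i$ a multiple of $N$. Other data-dependent bounds are given by Balkanski, Qian, and Singer (2021), Chakrabarty and Cote (2023), and Zhang, Tang, and Tang (2026). Being valid for all polymatroid functions, none of them supplies a bound on $\tau$ in terms of $N$.

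## 4. The new performance bound

### 4.1. Preliminary theoretical results

The first lemma restricts the gains of a run that has not yet caught up.

**Lemma 1.** *Let $f$ be a polymatroid function satisfying (2), and suppose $f(Z^T)<f(Y^*)$. Then $g_{T+1}>0$, and for $0\le i<T$ and $0\le k\le N$,*

$$\sum_{i<j\le T,\ z^j\notin Y^*}g_j\ \le\ (N-k)\,g_{i+1}+N\eta^{-k}g_{T+1}.\tag{4}$$

**Proof.** The hypothesis and (1) give

$$0\le\Delta f(Z^T|Y^*)<\Delta f(Y^*|Z^T)\le Ng_{T+1}.\tag{5}$$

Choose $Y\subseteq Y^*$ with $|Y|=N-k$. By monotonicity,

$$\sum_{j=i+1}^Tg_j\le\Delta f(Y\cup Z^T|Z^i)=\Delta f(Y|Z^i)+\sum_{j=i+1}^T\Delta f(z^j|Y\cup Z^{j-1}).$$

The first term on the right is at most $(N-k)g_{i+1}$. In the last sum, a term with $z^j\in Y^*$ is at most $g_j$, and we cancel it against the left side. A term with $z^j\notin Y^*$ is at most $\eta^{-k}\Delta f(z^j|Y^*\cup Z^{j-1})$, by at most $k$ applications of (2). These bounds sum to at most $\eta^{-k}\Delta f(Z^T|Y^*)$, and (5) completes the proof. ∎

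Both of our lower bounds for the greedy algorithm come from one construction. It has $J$ levels of rapidly increasing weight. A set $E$ of $N$ options serves all levels at once, but slightly more attractive options lead the greedy algorithm through the levels one at a time.

Let $c$ be the least positive integer with $\eta^c\le1/4$, and let $J\ge2$. For $1\le j\le J$, suppose that $\rho_j:2^E\to[0,1]$ satisfies

$$\rho_j(\emptyset)=1,\qquad\rho_j(\{e\})=1-a_j\ \ (e\in E),\qquad\rho_j(E)\le\eta^{cj^2},\tag{6}$$

where $0<a_1\le\dots\le a_J\le(1-\eta)/2$. Define $b_j\triangleq(1+1/j)a_j\le1-\eta$, $m_j\triangleq\eta^{-cj^2}/j^2$, and

$$T_0\triangleq\sum_{k=2}^J\big(c\ell(2k-1)-\ln(8k^2)\big)\Big(\frac1{b_k}-1\Big).\tag{7}$$

Both factors in each term are positive, since $c\ell\ge\ln4$ and $b_k<1$. The weights $m_j$ increase, because

$$m_k/m_{k-1}\ge\tfrac14\eta^{-c(2k-1)}.\tag{8}$$

The ground set consists of $E$ and disjoint classes $D_1,\dots,D_J$, each containing $\lfloor T_0\rfloor+1$ options. For $d\in D_k$, let $\pi_j(d)$ equal $0$, $b_j$ or $a_j$ according as $j<k$, $j=k$ or $j>k$. The objective is

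$$f(S)\triangleq\sum_{j=1}^Jm_j\Big[1-\rho_j(S\cap E)\prod_{d\in S\setminus E}(1-\pi_j(d))\Big].\tag{9}$$

**Lemma 2.** *If (9) is a polymatroid function, then $\tau_\epsilon>T_0$ whenever $0\le\epsilon<\eta^{cJ^2}$.*

**Proof.** Consider the first $\lfloor T_0\rfloor$ iterations, during which no class is exhausted. Suppose the current set $S$ avoids $E$, and put $w_j=m_j\prod_{d\in S}(1-\pi_j(d))>0$. An option in $E$ has gain $\sum_ja_jw_j$, while an option in $D_k$ has gain

$$\sum_{j\ge k}a_jw_j+a_kw_k/k.\tag{10}$$

The options in $D_1$ are therefore strictly better than those in $E$. By induction, no option in $E$ is selected during these iterations.

Suppose an option in $D_1$ is selected during them. Let $t_k$ be the first iteration that selects from $D_1\cup\dots\cup D_k$, so that $1\le t_J\le\dots\le t_1\le T_0$. Fix $k\ge2$. At iteration $t_{k-1}$, some class $D_h$ with $h<k$ has gain at least that of $D_k$. By (10),

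$$a_kw_k/k\le2\sum_{j<k}a_jm_j\le2k\,a_km_{k-1},$$

so $w_k\le2k^2m_{k-1}$ at the start of that iteration.

On the other hand, $w_k=m_k$ at the start of iteration $t_k$, and each iteration multiplies $w_k$ by at least $1-b_k$. Using (8), we obtain

$$(t_{k-1}-t_k)\ln\frac1{1-b_k}\ge\ln\frac{m_k}{2k^2m_{k-1}}\ge c\ell(2k-1)-\ln(8k^2).$$

Since $-\ln(1-b_k)\le b_k/(1-b_k)$, summing over $k$ gives $t_1-t_J\ge T_0$. This contradicts $1\le t_J\le t_1\le T_0$.

Hence level 1 contributes nothing to $f(Z^T)$ for $T\le T_0$. With $W=\sum_jm_j$, this gives $f(Z^T)\le W-m_1\le W-4$. By (6), $f(E)\ge W-\sum_jj^{-2}\ge W-2$. Also $f(Y^*)\le W\le2\eta^{-cJ^2}$. Therefore

$$f(Y^*)-f(Z^T)\ge2\ge\eta^{cJ^2}f(Y^*).\qquad∎$$

### 4.2. Lower elemental curvature based performance bound

**Theorem 1.**

*(a) Every polymatroid function with lower elemental curvature at least $\eta$ satisfies*

$$\tau\le\tfrac{\ell}{2}N(N+4)+4N\ln N+2N+2.\tag{11}$$

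*(b) For all sufficiently large $N$, there is such a function with $\tau\ge\frac\ell2N^2-O(N^{3/2}\ln N)$.*

**Proof.** (a) We may assume $\tau\ge1$. Let $T=\tau-1$. List the numbers $g_j/g_{T+1}$ with $j\le T$ and $z^j\notin Y^*$ in reverse chronological order, as $1\le v_1\le\dots\le v_m$. Then $m\ge T-N$. With $s_r=v_1+\dots+v_r$, Lemma 1 gives

$$s_r\le(N-k)v_r+N\eta^{-k}\qquad(1\le r\le m,\ 0\le k\le N).\tag{12}$$

Taking $k=N$ shows that all the $s_r$ lie in $[1,N^2\eta^{-N}]$.

We count the indices $r$ by splitting this interval. Note that $s_{r-1}=s_r-v_r\le s_re^{-v_r/s_r}$. So if $v_r/s_r\ge\sigma>0$ for every $s_r$ in an interval with endpoints $A<A'$, that interval contains at most $1+\sigma^{-1}\ln(A'/A)$ of the $s_r$.

For the interval $[1,N^2]$, we use (12) with $k=0$. Since $v_r\ge1$, it gives $s_r\le2Nv_r$. This interval thus accounts for at most $1+4N\ln N$ indices.

For the interval $(N^2\eta^{-k},N^2\eta^{-k-1}]$, where $0\le k<N$, (12) gives $(N-k)v_r\ge(1-1/N)s_r$. This interval thus accounts for at most $1+\ell(N-k)N/(N-1)$ indices. Summing,

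$$m\le1+4N\ln N+N+\frac{\ell N^2(N+1)}{2(N-1)}.$$

Finally, $N(N+1)/(N-1)\le N+4$ and $\tau\le m+N+1$, which proves (11).

(b) Let $J$ be the largest integer with $cJ^2\le N-1/(1-\eta)$. For $j\le J$, put

$$n_j=N-cj^2,\qquad a_j=\frac1{n_j+1/(1-\eta)},\qquad\rho_j(A)=\sum_{h=|A|}^\infty a_j\,\eta^{\max\{0,\,h-n_j\}}.$$

The $a_j$ increase and are at most $(1-\eta)/2$. The conditions (6) hold, since $\rho_j(\emptyset)=1$, the term with $h=0$ is $a_j$, and $\rho_j(E)=a_j\eta^{cj^2}/(1-\eta)$.

Consecutive terms of the series have ratios in $[\eta,1]$, and hence so do its consecutive tails. Each marginal gain of the $j$th summand of (9) is a nonnegative constant times a term or a tail of this series, times factors $1-\pi_j(d)\in[\eta,1]$. Adding another option therefore multiplies it by a number in $[\eta,1]$. Thus $f$ is a polymatroid function satisfying (2).

Now $J=\sqrt{N/c}+O(1)$ and $1/b_k-1=N-ck^2+O(N/k)$. Consequently,

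$$T_0=\sum_{k=2}^J2c\ell k\,(N-ck^2)+O(NJ\ln J)=\tfrac\ell2N^2+O(N^{3/2}\ln N),$$

and Lemma 2 applies. ∎

### 4.3. Discussion

For any integer $T$ at least the right side of (11), $f(Y^G)/f(Z^T)$ is a valid performance bound. Its denominator is never larger than the term $f(X)$ in (3), and the required $T$ does not depend on $M$. Part (b) shows that condition (2) alone cannot give a subquadratic count. We next show that independent detection does.

## 5. Application to multi-agent coverage problems

### 5.1. Multi-agent coverage problem formulation

Let $R\ge0$ be an integrable event density on a mission space $\Omega$. An agent at $s\in X$ detects an event at $x$ with probability $p(x,s)$, independently of the other agents. The *coverage function* is the polymatroid function

$$H(S)\triangleq\int_\Omega R(x)\Big[1-\prod_{s\in S}(1-p(x,s))\Big]dx.\tag{13}$$

In this section $f=H$. Unless stated otherwise, $p$ is any measurable function with values in $[0,1]$. Finitely many weighted events are a special case.

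If $p\le1-\eta$, then $H$ satisfies (2). An example is $p(x,s)=(1-\eta)e^{-\lambda\|x-s\|}$ on the visibility region of $s$ and zero elsewhere, with any arrangement of obstacles.

Define $K(x,s)\triangleq-\ln(1-p(x,s))$ and $q_i(x)\triangleq\prod_{s\in Z^i}(1-p(x,s))$. We use the convention $0\cdot\infty=0$ and omit the variable of integration.

**Definition 3.** The *logarithmic curvature* $\Gamma_T$ is the least $\Gamma\in[1,\infty]$ such that

$$\int R\,q_i\,K(\cdot,y)\le\Gamma g_{i+1}\qquad(0\le i<T,\ y\in X\setminus Z^i),\tag{14}$$

with $\Gamma_T=\infty$ if no finite $\Gamma$ works.

Replacing $K$ by $p$ on the left of (14) gives $\Delta H(y|Z^i)$. Thus $\Gamma_T$ can be computed during the run, with one extra integral per marginal gain. Since $-\ln(1-p)/p$ increases with $p$,

$$p\le1-\eta\quad\Longrightarrow\quad K\le\gamma p\ \text{ and }\ \Gamma_T\le\gamma.\tag{15}$$

### 5.2. Logarithmic curvature based performance bound

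Fix $1\le T\le M$ and a finite $\Gamma\ge\Gamma_T$, and put $B=\Gamma N$. Let $\chi(\theta)=\theta(1-\ln\theta)$, with $\chi(0)=0$. Define a nonincreasing sequence by

$$\theta_0=1,\qquad\theta_{n+1}=\max\{0,\ \theta_n-\chi(\theta_n)/B\}.\tag{16}$$

The classical analysis corresponds to replacing $\chi(\theta)$ by $\theta$ and $B$ by $N$.

For $y\in Y^*$, the function $K(\cdot,y)$ measures how strongly $y$ covers each event. Summing over the optimal locations not yet selected, let

$$u_i\triangleq\sum_{y\in Y^*\setminus Z^i}K(\cdot,y),\qquad U_i\triangleq\int R\,q_iu_i.$$

A greedy step may cover events where $u_i$ is large, which reduces $U_i$ quickly. Alternatively, it may cover events where $u_i$ is small, which $Y^*$ would often miss. The next lemma balances these two kinds of progress.

**Lemma 3.** *For $0\le i\le T$, let $n(i)=|Z^T\setminus(Z^i\cup Y^*)|$. Then*

$$H(Y^*\cup Z^i)-H(Z^T)\le\theta_{n(i)}U_i.\tag{17}$$

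**Proof.** We have $H(Y^*\cup Z^i)=\int R(1-q_ie^{-u_i})$. The $U_i$ are nonincreasing, and (14) gives $U_{i-1}\le Bg_i$ for $1\le i\le T$. In particular, they are finite.

We use backward induction. At $i=T$, (17) follows from $1-e^{-u}\le u$. Assume it holds at some $i\ge1$, and put $\theta=\theta_{n(i)}$.

If $z^i\in Y^*$, passing from $i$ to $i-1$ changes neither the left side nor $n(i)$. Since $U_i\le U_{i-1}$, (17) holds at $i-1$.

If $z^i\notin Y^*$, then $u_{i-1}=u_i$ and $n(i-1)=n(i)+1$. The function $h=R(q_{i-1}-q_i)$ is nonnegative and has integral $g_i$. Moreover,

$$H(Y^*\cup Z^{i-1})=H(Y^*\cup Z^i)-\int h\,e^{-u_i},\qquad U_i=U_{i-1}-\int h\,u_i.$$

The tangent to $e^{-u}$ at $u=-\ln\theta$ gives $e^{-u}+\theta u\ge\chi(\theta)$, which is also true for $\theta=0$. Hence

$$\begin{aligned}H(Y^*\cup Z^{i-1})-H(Z^T)&\le\theta U_{i-1}-\int h\,(e^{-u_i}+\theta u_i)\\&\le\theta U_{i-1}-\chi(\theta)g_i\\&\le\big(\theta-\chi(\theta)/B\big)U_{i-1}.\end{aligned}$$

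By (16), this proves (17) at $i-1$. ∎

**Theorem 2.** *For a coverage function (13), with $T$, $\Gamma$ and $B$ as above, the following hold.*

*(a) For $0\le i<T$,*
$$H(Y^*)\le H(Z^T)+B\,\theta_{\max\{0,\,T-i-N\}}\,g_{i+1}.$$

*(b) If $T\ge2N$, then*
$$H(Y^*)\le H(Z^T)+\Gamma\exp\!\big(1-(1+1/B)^{T-2N}\big)H(Y^G).$$

*(c) If $T\ge(B+1)\ln B+N+1$, then $H(Y^*)\le H(Z^T)$.*

**Proof.** Part (a) follows from Lemma 3, monotonicity, $n(i)\ge T-i-N$ and $U_i\le Bg_{i+1}$.

While $\theta_n>0$, put $L_n=1-\ln\theta_n$. If $\theta_{n+1}>0$, then (16) gives $L_n<B$ and

$$L_{n+1}=L_n-\ln(1-L_n/B)\ge(1+1/B)L_n.$$

Since $L_0=1$, we get $\theta_n\le\exp(1-(1+1/B)^n)$ for every $n$. Part (b) follows from (a) with $i=N-1$, because $Ng_N\le H(Y^G)$.

Finally, if $n\ge1$ and $\theta_n>0$, then $(1+1/B)^{n-1}<B$. As $\ln(1+1/B)\ge1/(B+1)$, this forces $n<(B+1)\ln B+1$. Under the hypothesis of (c), we therefore have $\theta_{T-N}=0$, and (a) applies with $i=0$. ∎

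These bounds can be added to the minimum that defines $\alpha_u$, so using them never worsens $\beta_u$. The next theorem shows that the doubly exponential rate and the catch-up time are both sharp.

**Theorem 3.** *Let $0\le\epsilon\le1/e$ and $\Lambda\triangleq\min\{N,\ln(1/\epsilon)\}$, with $\Lambda=N$ when $\epsilon=0$.*

*(a) Every coverage function with $p\le1-\eta$ satisfies*

$$\tau\le(\gamma N+1)\ln(\gamma N)+N+2,\qquad\tau_\epsilon\le\gamma N\ln\Lambda+O(N).$$

*(b) For every $N\ge2$ and every such $\epsilon$, there is a coverage function with finitely many events and $p\le1-\eta$ for which $\tau_\epsilon\ge\gamma N\ln\Lambda-O(N)$.*

**Proof.** (a) By (15), we may take $\Gamma=\gamma$. Any claimed bound of at least $M$ is trivial. Theorem 2(c) gives the first inequality, and hence the second when $\Lambda=N$. Otherwise, Theorem 2(b) gives

$$\tau_\epsilon\le2N+\big\lceil(\gamma N+1)\ln\ln(e\gamma/\epsilon)\big\rceil.$$

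Here $\ln\ln(e\gamma/\epsilon)\le\ln\Lambda+O(1)$ and $\ln\Lambda\le N$, which yields the claim.

(b) Let $J$ be the largest nonnegative integer with $cJ^2\le\min\{N/2,\ \ln(1/\epsilon)/(2\ell)\}$. If $J<2$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise, $\ln J^2=\ln\Lambda+O(1)$ and $\epsilon<\eta^{cJ^2}$.

We realize (9) as a coverage function. Identify $E$ with the integers modulo $N$. Level $j$ consists of $N$ events $(j,r)$, one for each residue $r$, each of weight $m_j/N$. Option $e\in E$ detects $(j,r)$ with probability $1-\eta$ if $r-e\in\{1,\dots,cj^2\}$ modulo $N$, and with probability zero otherwise. Option $d\notin E$ detects each event of level $j$ with probability $\pi_j(d)\le1-\eta$.

Let $\rho_j(A)$ be the average probability that $A\subseteq E$ misses an event of level $j$. Then $H$ equals (9). Each event of level $j$ is seen by exactly $cj^2$ members of $E$, so (6) holds with

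$$a_j=(1-\eta)cj^2/N\le(1-\eta)/2.$$

Substituting in (7),

$$T_0=\sum_{k=2}^J\big(2c\ell k-O(\ln k)\big)\Big(\frac{N}{(1-\eta)c\,k(k+1)}-1\Big)=2\gamma N\ln J+O(N).$$

The last step uses $\sum_k(\ln k)/k^2<\infty$ and $J^2\le N$. Lemma 2 completes the proof. ∎

**Remark 1.** Suppose $p\le1-\eta$, and that $N$ is the fewest agents that can reach a prescribed coverage level. By Theorem 3, the greedy algorithm reaches that level with at most $\gamma\ln N+O(1)$ times as many agents. This factor does not depend on the number of events, their weights, the number of locations, or the level prescribed.

### 5.3. Comparison with other efficient algorithms

The constant $\gamma$ is intrinsic to the problem, whereas the factor $\ln N$ is the price of being greedy. The algorithm below follows the approach of convex relaxation and rounding (cf. Dughmi, Roughgarden, & Yan, 2011). The reduction follows the repeated covering arguments of Feige (1998) and Guha and Khuller (1999). We use three published results.

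- A convex Lipschitz function that can be evaluated efficiently to any precision can be minimized over an explicit rational polytope, to additive error $2^{-b}$, in time polynomial in $b$ and the input size (Grötschel, Lovász, & Schrijver, 1988).
- Let $F(\mathbf y)$ be the expected coverage when each $s$ is selected independently with probability $y_s$. Pipage rounding finds, in polynomial time, a set $S$ with $|S|\le\lceil\sum_sy_s\rceil$ and $H(S)\ge F(\mathbf y)$ (Ageev & Sviridenko, 2004).
- For each fixed $\sigma<1$, it is NP-hard to approximate set cover on $n$ points within a factor $\sigma\ln n$ (Dinur & Steurer, 2014).

**Theorem 4.** *Fix rational numbers $\eta\in(0,1)$ and $\xi>0$. Consider coverage instances given by finite tables of rational event weights and rational probabilities $p\le1-\eta$. The task is to find $S$ with $|S|\le\lceil\xi N\rceil$ and $H(S)\ge H(Y^*)$.*

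*(a) If $\xi>\gamma$, the task can be solved in polynomial time.*

*(b) If $\xi<\gamma$, it cannot be solved in polynomial time unless P = NP.*

**Proof.** (a) All values of $H$ are multiples of $1/Q$, where $Q$ is the product of the input denominators. Put $W=\sum_xR(x)$ and

$$\Phi(\mathbf y)=\sum_xR(x)\exp\Big(-\sum_sy_sK(x,s)\Big).$$

This function is convex and equals $W-H(S)$ at the indicator of $S$. Minimizing it over $\{\mathbf y\in[0,1]^X:\sum_sy_s\le N\}$, we find a feasible $\mathbf y$ with $\Phi(\mathbf y)<W-H(Y^*)+1/Q$.

Let $y'_s=\min\{1,\xi y_s\}$. Then $1-y'_sp(x,s)\le e^{-y_sK(x,s)}$. This follows from $y_s\le1$ if $y'_s=1$, and from $K\le\xi p$ otherwise. Hence

$$F(\mathbf y')\ge W-\Phi(\mathbf y)>H(Y^*)-1/Q.$$

Pipage rounding gives a set of at most $\lceil\xi N\rceil$ options with value above $H(Y^*)-1/Q$, and therefore at least $H(Y^*)$.

(b) Suppose such an algorithm exists. Choose rational $\xi'$ and $\sigma$ with $\xi<\xi'<\sigma\gamma<\gamma$. Take a set cover instance on $n$ points, and let $N$ be its optimal size, which we guess by trying all values. Instances with bounded $N$, or in which all sets are needed, can be solved directly. We may thus assume $1<N<M$ and $\lceil\xi N\rceil\le\xi'N$.

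Give the currently uncovered points equal weights summing to one. Let each set detect its points with probability $1-\eta$, so that $H(Y^*)\ge1-\eta$. The algorithm returns at most $\xi'N$ sets whose miss probability is at most $\eta$.

Retain each returned set independently with probability $1-\eta$. Let $A$ be the retained family and $u$ the weight it leaves uncovered. The expectation of $u$ equals the miss probability, so

$$\mathbb E\Big[\frac{|A|}{\sigma N}+\frac u\eta\Big]\le\frac{(1-\eta)\xi'}\sigma+1<\ell+1.$$

The method of conditional expectations finds an $A$ for which the bracket is below $\ell+1$. If $u>0$, the inequality $u/\eta\ge1+\ln u+\ell$ gives $|A|<\sigma N\ln(1/u)$. In particular, $u<1$.

Add $A$ to the cover and repeat on the remaining points. The logarithms telescope, so the rounds with $u>0$ use at most $\sigma N\ln n$ sets in total. The last round uses at most $\xi'N$. The approximation factor is thus $\sigma\ln n+\xi'$ with $\sigma<1$, which implies P = NP. ∎

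### 5.4. Exponential sensing in open mission spaces

Welikala et al. (2022) use $p(x,s)=e^{-\lambda\|x-s\|}$ on the points visible from $s$ within range $\delta$. This reaches 1 at the agent's location, so Theorem 3 does not apply. Theorem 2 still does when $\lambda>0$ and $R$ is bounded. In that case $K$ has only an integrable logarithmic singularity, so $\Gamma_T$ is finite, although it may grow with $T$.

Without obstacles, a direct argument gives a linear count. Let $\Omega\subset\mathbb R^2$ be compact and convex with area $|\Omega|>0$, and let $R=1$, $\lambda>0$ and $0<\delta<\infty$. In this subsection, agents may be placed anywhere in $\Omega$, including at the same point. Greedy and optimal placements exist by continuity. Let $\Omega_\delta$ be the set of points within distance $\delta$ of $\Omega$, and put

$$I_p=2\pi\int_0^\delta re^{-\lambda r}dr,\qquad I_K=-2\pi\int_0^\delta r\ln(1-e^{-\lambda r})\,dr,\qquad\kappa=\frac{|\Omega_\delta|}{|\Omega|}\cdot\frac{I_K}{I_p}.$$

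**Proposition 1.** *In this setting, $\tau\le\lceil\kappa N\rceil$. Hence $H(Y^G)/H(Z^{\lceil\kappa N\rceil})$ is a valid performance bound, and it is at least $N/\lceil\kappa N\rceil$. Moreover, $I_K/I_p\to\zeta(3)$ as $\lambda\delta\to\infty$.*

**Proof.** Since $\int_\Omega K(\cdot,s)\le I_K$ for every $s$, Jensen's inequality gives

$$|\Omega|-H(Y^*)\ge|\Omega|\,e^{-NI_K/|\Omega|}.\tag{18}$$

Draw a location uniformly from $\Omega_\delta$ and project it onto $\Omega$. Projection does not increase its distance to any $x\in\Omega$. Each event is thus detected with average probability at least $I_p/|\Omega_\delta|$, so

$$g_{i+1}\ge\frac{I_p}{|\Omega_\delta|}\big(|\Omega|-H(Z^i)\big).\tag{19}$$

It follows that $|\Omega|-H(Z^T)\le|\Omega|e^{-TI_p/|\Omega_\delta|}$. Comparison with (18) bounds $\tau$. The ratio is at least $N/\lceil\kappa N\rceil$ because the gains are nonincreasing. The limit follows from $\int_0^\infty re^{-r}dr=1$ and

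$$\int_0^\infty r\sum_{k\ge1}\frac{e^{-kr}}k\,dr=\sum_{k\ge1}k^{-3}=\zeta(3).\qquad∎$$

**Remark 2.** Welikala et al. (2022) observed that $\beta_u$ dips at moderate sensing capabilities. In the present setting, take $N=\lceil|\Omega_\delta|/I_p\rceil$. By (19), $Ng_{i+1}\ge|\Omega|-H(Z^i)$ for all $i$. This makes the first two terms of (3) at least $|\Omega|$, and the third, the coverage of all locations, equals $|\Omega|$. By (18), therefore,

$$\beta_u\le1-e^{-NI_K/|\Omega|},$$

however many extra iterations are run. Now dilate $\Omega$ without bound and then let $\lambda\delta\to\infty$. This upper bound on $\beta_u$ tends to $1-e^{-\zeta(3)}<0.70$, whereas the guarantee in Proposition 1 tends to $1/\zeta(3)>0.83$. Here, at least part of the dip comes from the bound and not from the greedy solution.

## 6. Conclusion

We determined how long an extended greedy run may need to catch up with the optimum in two classes of problems. The worst case is asymptotically $\frac\ell2N^2$ iterations when the lower elemental curvature is at least $\eta$. It is $\gamma N\ln N+O(N)$ iterations for independent sensors with detection probabilities at most $1-\eta$. In the latter class, the worst-case gap closes doubly exponentially, and the polynomial-time threshold for explicit instances is $\gamma N$ unless P = NP.

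Our lower bounds use arbitrary detection tables, and we do not claim that they persist under a distance-based sensing law. The sharpness of the constant $\zeta(3)$ is also left open, as is the numerical performance of Theorem 2 for small teams among obstacles.
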